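\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LD}{\mathcal{L}^{\mathrm{D}}}
\newcommand{\LR}{\mathcal{L}^{\mathrm{R}}}
\newcommand{\Lopt}{\mathcal{L}^{*}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{On the Value of Timing Consecutive Estimation Errors: Worst-Case Gain over Age-Blind Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much a sensor gains by counting how long an estimation error has lasted. We study remote estimation of a finite Markov chain under the significance-aware Age of Consecutive Error (AoCE) of Luo and Pappas, with i.i.d.\ packet drops, a price per transmission, and a receiver that holds its last update. The optimal policy is compared with the best deterministic \emph{age-blind} policy, which in each error either always transmits or never transmits. Suppose that the estimates fall into $K$ \emph{significance classes} and that each age function $g$ is positive and non-decreasing, with $g(\delta)/\delta$ non-increasing. We prove that the worst-case cost ratio lies between $1/\theta_K$ and $1/\theta_{K+1}$, where $\theta_n$ is the probability that a critical Poisson branching process survives $n$ generations. It equals $1/\theta_K$ when transmissions are free. The worst-case ratio is therefore $K/2+\frac16\ln K+O(1)$, and it is below $2.68$ for two classes, however many states the source has. If only $g(\delta)/\delta^{\alpha}$ is non-increasing, the same bounds hold with $\theta_n$ given by an optimal stopping recursion, and the worst-case ratio is asymptotic to $\Gamma(\alpha+1)(K/(\alpha+1))^{\alpha}$. An age-blind sensor that tosses a coin in every slot avoids this growth: for $\alpha\ge1$, its worst-case ratio over all $K$ is exactly $\Gamma(\alpha+2)$.
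\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} many monitoring systems, the harm done by a wrong estimate depends on which mistake is made and on how long it persists. Luo and Pappas~\cite{LP} model both effects by the significance-aware Age of Consecutive Error (AoCE). They show that a \emph{switching policy} is optimal: when the source is in state $i$ and the estimate is $j$, the sensor waits until the age of this error reaches a threshold $\tau_{i,j}$. They also observe that distortion-based policies form the special case in which every threshold is $1$ or $\infty$. This leads to a quantitative question: How much are the intermediate thresholds worth?

The question cannot be settled one error at a time. A sensor that transmits earlier than the optimal one leaves a different estimate at the receiver. It then meets different errors, whose significance may be arbitrarily larger. We show that these losses compound, and that the extent of the compounding is governed by the number $K$ of kinds of estimates that the costs distinguish.

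Our contributions are the following.
\begin{itemize}
\item We bound the gain of the optimal policy over the best policy with thresholds in $\{1,\infty\}$. The bound holds for all positive non-decreasing age functions under which an uncorrected error has finite expected cost. It is computed by $K+1$ steps of a scalar recursion and does not involve the off-diagonal transition probabilities of the source.
\item For age functions with $g(\delta)/\delta^\alpha$ non-increasing, we construct sources that match the bound to within one step of the recursion, and exactly when transmissions are free. The worst-case gain grows like $K^\alpha$, with an explicit constant. For $\alpha=1$ it is determined for every $K$ up to an additive $0.56$.
\item For the same age functions with $\alpha\ge1$, we show that a sensor which ignores the age but randomizes in every slot loses at most a factor $\Gamma(\alpha+2)$. No smaller constant holds for all $K$.
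\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the problem. The theorems appear in Section~\ref{sec:main} and are evaluated in Section~\ref{sec:num}. Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
Content-aware distortion assigns a separate cost to each estimation error~\cite{PK}. Its optimal policies depend only on the current state and estimate~\cite{LPmulti}. The Age of Incorrect Information (AoII) instead penalizes the time since the estimate was last correct~\cite{Maatouk}. Recent work optimizes multi-threshold AoII policies through a semi-Markov decision process embedded at synchronization times~\cite{Cosandal}, and extends the AoCE switching structure to rate constraints and maximum a posteriori receivers~\cite{LPmap}. These studies characterize or compute good policies and compare them with baselines on examples.

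Randomized policies that ignore the age have been evaluated in closed form for binary sources~\cite{LPbin}. For the ordinary age of information, stationary randomized scheduling is within a factor of two of optimal~\cite{Kadota}. The upper bound in our Theorem~\ref{thm:rand} rests on the same comparison of geometric and deterministic waiting times. We are not aware of an earlier worst-case guarantee for age-blind policies under the AoCE.

We borrow two further ideas. The recursion $v\mapsto\E\min\{Z,v\}$ is the minimization form of the Cayley--Moser stopping problem~\cite{Moser}. Its connection with branching processes is due to Assaf, Goldstein, and Samuel-Cahn~\cite{AGS}, and the asymptotic analysis of such recursions is classical. Converting a fractional solution online into a distribution over simple actions is a standard method in paging~\cite{BBN}. The invariant used for our conversion appears to be new.

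The work nearest to ours is~\cite{LP}, whose model we adopt. We add to it in three respects. i) Its numerical comparison of switching and distortion policies is complemented by bounds valid for every source. ii) We identify the feature of the costs that controls the worst-case gain. iii) We separate the part of this gain that requires an age counter from the part that randomization recovers.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Remote Estimation Model}
The source $\{X_t\}_{t\ge1}$ is an irreducible Markov chain on a set $\set X$ of $M\ge2$ states, with transition matrix $Q$. Write $q_i=Q_{i,i}<1$. In slot $t$ the sensor transmits ($A_t=1$) or stays silent ($A_t=0$). A transmission succeeds with probability $p_s\in(0,1]$, independently of everything else, and $p_f=1-p_s$. After a success, $\hat X_{t+1}=X_t$. Otherwise, $\hat X_{t+1}=\hat X_t$. The system starts in a fixed state with $X_1=\hat X_1$. A policy $\pi$ chooses $A_t$, possibly at random, from $(X_{1:t},\hat X_{1:t},A_{1:t-1})$.

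The AoCE $\Delta_t$ is zero if $X_t=\hat X_t$. Otherwise, it is the number of consecutive slots, up to and including $t$, in which the pair $(X_t,\hat X_t)$ has had its present value. A slot in error $(i,j)$ with age $\delta$ costs
\begin{align}
c_{i,j}(\delta)=D_{i,j}\,g_{i,j}(\delta),
\end{align}
where $D_{i,j}>0$ and the age function $g_{i,j}$ is positive and non-decreasing. Synced slots have no estimation cost, i.e., $c_{i,i}=0$. With a price $\lambda\ge0$ per transmission, let
\begin{align}
\set L(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E^\pi\big[c_{X_t,\hat X_t}(\Delta_t)+\lambda A_t\big],
\end{align}
and $\Lopt=\inf_\pi\set L(\pi)$. Every jump of the source has an erroneous slot just before or just after it, so $\Lopt>0$.

\subsection{Significance Classes and Age Functions}
\begin{definition}\label{def:class}
The model has $K$ significance classes if $\set X$ is partitioned into $K$ non-empty sets such that $c_{i,j}=c_{i,j'}$ whenever $j$ and $j'$ lie in the same set and $i\notin\{j,j'\}$.
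\end{definition}
Thus two wrong estimates from one class are equally harmful, while the dependence on the true state is unrestricted. Every model admits $K=M$. Non-prioritized sources and all binary sources admit $K=1$. The division in~\cite{LP} into missed alarms, false alarms, and indistinguishable normal errors gives $K=2$.

\begin{assumption}\label{as:finite}
$\sum_{\delta\ge1}q_i^{\delta-1}c_{i,j}(\delta)<\infty$ for all $i\ne j$.
\end{assumption}

\begin{definition}
The model has order $\alpha>0$ if $g_{i,j}(\delta)/\delta^\alpha$ is non-increasing for all $i\ne j$.
\end{definition}
A model of any order satisfies Assumption~\ref{as:finite}. Order $1$ allows any combination of the age functions $1$, $\delta$, $1+\ln\delta$, and their clipped versions. Order $\alpha$ allows polynomials of degree at most $\alpha$ with non-negative coefficients.

\subsection{Age-Blind Policies}
A switching policy transmits exactly when the system is in an error $(i,j)$ and $\Delta_t\ge\tau_{i,j}$, where $\tau_{i,j}\in\{1,2,\ldots,\infty\}$.

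\begin{definition}
An age-blind policy is silent in synced slots and, in each slot of error $(i,j)$, transmits independently with a fixed probability $\phi_{i,j}$. It is deterministic if every $\phi_{i,j}\in\{0,1\}$.
\end{definition}
The deterministic age-blind policies are the switching policies with thresholds in $\{1,\infty\}$. Let $\LD$ be their least cost, and let $\LR$ be the infimum over all age-blind policies. Both are optimized for the AoCE cost. A lower bound on $\LD$ therefore applies to the deterministic policy derived from any choice of distortion measure. We address three questions:
\begin{enumerate}
\item How large can the gain $\LD/\Lopt$ be?
\item Which features of the model make it large?
\item How much of it remains in $\LR/\Lopt$?
\end{enumerate}

\section{Main Results}\label{sec:main}
We first decompose the cost over the sojourns of the source. We then bound the gain for general age functions, determine its worst case for each order, and finally treat randomization.

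\subsection{Decomposition into Sojourns}
A \emph{sojourn} is a maximal run of slots with the same source state. Let $J_n$ be the source state in the $n$-th sojourn, $\hat J_n$ the estimate in its first slot, and $\Lambda_n$ its total cost. During a sojourn in $i$, the estimate can change only to $i$. Hence \emph{whenever the estimate is wrong, the AoCE equals the elapsed length of the sojourn}, which the sensor cannot influence.

Let $N_i$ be geometric with $\Pr[N_i=n]=(1-q_i)q_i^{n-1}$, $n\ge1$. For $i\ne j$, define
\begin{gather}
\psi_{i,j}(n)=\sum_{\delta\ge1}(q_ip_f)^{\delta-1}c_{i,j}(n+\delta),\quad u_i=\frac{p_s}{1-q_ip_f},\notag\\
B_{i,j}=\frac{q_ip_s}{1-q_i}\E\psi_{i,j}(N_i),\quad
Z_{i,j}=\frac{\psi_{i,j}(N_i)}{\E\psi_{i,j}(N_i)}.
\end{gather}

\begin{lemma}\label{lem:sojourn}
Let Assumption~\ref{as:finite} hold. Fix a policy, and condition on an event determined by the start of sojourn $n$ on which $(J_n,\hat J_n)=(i,j)$, $i\ne j$. There are $w,\gamma\in[0,1]$ such that, within this sojourn:
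\begin{itemize}
\item[i.] the expected estimation cost is $\psi_{i,j}(0)+B_{i,j}\gamma$;
\item[ii.] a packet is delivered with probability $u_i(1-w)$, and the expected number of transmissions in erroneous slots is $u_i(1-w)/p_s$;
\item[iii.] $\gamma+(1-w)v\ge\E\min\{Z_{i,j},v\}$ for every $v\ge0$.
\end{itemize}
Threshold $1$ gives $w=\gamma=0$, and threshold $\infty$ gives $w=\gamma=1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sojourn}.\end{proof}

\begin{lemma}\label{lem:time}
Let Assumption~\ref{as:finite} hold, and let $\nu\in(0,1]$ be the long-run number of source jumps per slot. For every policy,
\begin{align}
\set L(\pi)=\nu\limsup_{k\to\infty}\frac1k\sum_{n=1}^k\E^\pi\Lambda_n.
\end{align}
The same identity holds separately for the estimation cost and for the number of transmissions.
\end{lemma}
\begin{proof}See Appendix~\ref{app:time}.\end{proof}

Suppose the sensor picks a threshold from a finite set $\set T$ at the start of each sojourn. This defines a Markov decision process (MDP) on the $M^2$ states $(J_n,\hat J_n)$, which we call the \emph{sojourn MDP}. In a finite MDP, some stationary deterministic policy minimizes the average cost from every initial state among all history-dependent randomized policies~\cite[Sec.~9.1]{Puterman}. Lemma~\ref{lem:time} thus has the following consequence.

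\begin{corollary}\label{cor:derand}
Under Assumption~\ref{as:finite}, no policy of the sojourn MDP costs less than the best switching policy with thresholds in $\set T$.
\end{corollary}
In particular, $\LD$ is obtained from an MDP with $M^2$ states and two actions, without truncating the age.

\subsection{An Upper Bound for General Age Functions}
Define a positive non-increasing sequence by
\begin{align}
v_0=1,\qquad v_{n+1}=\min_{i\ne j}\E\min\{Z_{i,j},v_n\}.\label{eq:v}
\end{align}

\begin{theorem}\label{thm:general}
Suppose Assumption~\ref{as:finite} holds and the model has $K$ significance classes. Then
\begin{align}
\LD\le\Lopt/v_{K+1}.
\end{align}
If $\lambda=0$ or $K=M$, then $\LD\le\Lopt/v_K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:general}.\end{proof}

The proof follows the law $\mu$ of the estimate under an arbitrary policy, given the states visited by the source. It imitates this policy by choosing at random between thresholds $1$ and $\infty$ in each sojourn. Let $y$ be the law of the imitator's estimate, scaled down by the desired ratio. We prevent $y$ from concentrating, relative to $\mu$, on any set of estimates. The more classes a set contains, the stricter the requirement.

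For a vector $y$ on $\set X$, write $y(\set U)=\sum_{j\in\set U}y_j$. Fix $b\in\{0,1\}$, and let $r(\set U)$ be $b$ plus the number of classes entirely contained in $\set U$.

\begin{definition}
A pair $(y,\mu)$ of non-negative vectors is balanced if $y(\set U)\le v_{r(\set U)}\,\mu(\set U)$ for every $\set U\subseteq\set X$.
\end{definition}

\begin{lemma}\label{lem:round}
Let $(y,\mu)$ be balanced with $y\ne0$, and fix $i\in\set X$. For $j\ne i$, let $w_j,\gamma_j\in[0,1]$ satisfy
\begin{align}
\gamma_j+(1-w_j)v_n\ge v_{n+1}\quad\text{for all }n\ge0.\label{eq:local}
\end{align}
Define $\tilde\mu$ by $\tilde\mu_j=w_j\mu_j$ for $j\ne i$ and $\tilde\mu(\set X)=\mu(\set X)$. There is a vector $\tilde y$ with $0\le\tilde y_j\le y_j$ for $j\ne i$ and $\tilde y(\set X)=y(\set X)$ such that:
\begin{itemize}
\item[i.] $(\tilde y,\tilde\mu)$ is balanced;
\item[ii.] $\tilde y(\set C\setminus\{i\})\le\sum_{j\in\set C\setminus\{i\}}\gamma_j\mu_j$ for every class $\set C$;
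\item[iii.] if $r(\{j\})\ge1$ for all $j$, then $\tilde y_i-y_i\le\tilde\mu_i-\mu_i$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

\begin{remark}
Without Assumption~\ref{as:finite}, the gain can be unbounded in $\lambda$. Take a symmetric binary source with $q_i=q$, $p_s=1$, and $c_{i,j}(\delta)=\rho^\delta$, where $\rho q\ge1$. A deterministic age-blind policy of finite cost must transmit in both errors, so $\LD\ge\lambda(1-q)$. A common threshold $\tau$ costs at most $\rho^\tau+\lambda(1-q)q^{\tau-1}$. Hence $\LD/\Lopt\to\infty$ as $\lambda\to\infty$.
\end{remark}

\subsection{The Worst-Case Gain}
Let $\xi$ be exponential with mean one, and put $W=\xi^\alpha/\Gamma(\alpha+1)$, so that $\E W=1$. Define
\begin{align}
\theta_0=1,\qquad\theta_{n+1}=\E\min\{W,\theta_n\}.\label{eq:theta}
\end{align}
Thus $\theta_n$ is the least expected value obtainable by inspecting $n+1$ independent copies of $W$ in turn and stopping at one of them. For $\alpha=1$, the recursion is $\theta_{n+1}=1-e^{-\theta_n}$. It then gives the probability that a branching process with Poisson$(1)$ offspring is alive in generation $n$.

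For fixed $p_s$ and $\lambda$, let $G_\alpha(K)$ be the supremum of $\LD/\Lopt$ over all models of order $\alpha$ with $K$ significance classes and any number of states.

\begin{theorem}\label{thm:main}
For every $\alpha>0$, $K\ge1$, $p_s\in(0,1]$, and $\lambda\ge0$,
\begin{align}
\frac1{\theta_K}\le G_\alpha(K)\le\frac1{\theta_{K+1}},
\end{align}
and $G_\alpha(K)=1/\theta_K$ if $\lambda=0$. The supremum of $\LD/\Lopt$ over all models of order $\alpha$ with $M$ states lies in $[1/\theta_{M-1},1/\theta_M]$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{corollary}\label{cor:asym}
For fixed $\alpha$, as $K\to\infty$,
\begin{align}
G_\alpha(K)&\sim\Gamma(\alpha+1)\Big(\frac{K}{\alpha+1}\Big)^{\alpha},\\
G_1(K)&=\frac K2+\frac{\ln K}6+O(1).
\end{align}
For $\alpha=1$ and every $K\ge1$, the two bounds on $G_1(K)$ differ by less than $0.56$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

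\begin{remark}
For a given order, a large gain requires many significance classes. It cannot be produced by a large alphabet, a slow source, or widely spread weights alone. The gain is also present when transmissions are free. Correcting an error overwrites an estimate that might have been harmless later, and a threshold lets the sensor do so only when the error proves to be long.
\end{remark}

\subsection{Randomized Age-Blind Policies}
By Corollary~\ref{cor:derand}, a coin tossed once per error to choose between thresholds $1$ and $\infty$ cannot improve on $\LD$. A coin tossed in every slot can, since long errors then receive more transmission opportunities. Define
\begin{align}
\beta_0=1,\qquad\beta_{n+1}=\min_{0\le\sigma\le1}\{\sigma^{\alpha+1}+(1-\sigma)\beta_n\}.\label{eq:beta}
\end{align}

\begin{theorem}\label{thm:rand}
Consider models of order $\alpha\ge1$.
\begin{itemize}
\item[i.] For every switching policy, some age-blind policy has the same transmission frequency and at most $\Gamma(\alpha+2)$ times its estimation cost. Moreover, $\LR\le\Gamma(\alpha+2)\Lopt$.
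\item[ii.] For every $p_s$ and $\lambda$, the supremum of $\LR/\Lopt$ over models with $K$ classes is at least $\beta_K/\theta_K$, which tends to $\Gamma(\alpha+2)$ as $K\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rand}.\end{proof}

\section{Numerical Results}\label{sec:num}
The values in this section are evaluations of the recursions above and involve no simulation.

\begin{table}[ht]
\centering
\caption{Worst-case ratios for order $1$, rounded outward.}
\label{tab:values}
\begin{tabular}{lccccc}
\toprule
Number of classes $K$ & 1 & 2 & 3 & 4 & 5\\
\midrule
$\LD/\Lopt$, lower bound & 1.58 & 2.13 & 2.67 & 3.20 & 3.73\\
$\LD/\Lopt$, upper bound & 2.14 & 2.68 & 3.21 & 3.74 & 4.26\\
$\LR/\Lopt$, lower bound & 1.18 & 1.30 & 1.38 & 1.44 & 1.48\\
$\LR/\Lopt$, upper bound & 2 & 2 & 2 & 2 & 2\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Order one:} Table~\ref{tab:values} lists the bounds of Theorems~\ref{thm:main} and~\ref{thm:rand}. Each additional class raises both deterministic bounds by about one half.

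\textbf{Exponential missed alarms:} The examples in~\cite{LP} use unit weights and the age functions $e^{0.3\delta}$ for missed alarms, $1+\log\delta$ for false alarms, and $1$ otherwise. The alarm state has self-transition probability $0.7$. Since $0.7e^{0.3}<1$, Theorem~\ref{thm:general} applies with $K=2$. For a missed alarm,
\begin{align}
\E\min\{Z_{i,j},v\}=\min_{k\ge0}\big\{1-(0.7e^{0.3})^k+0.7^kv\big\},\notag
\end{align}
where $k$ is an integer. For the other errors, this expectation is at least $1-e^{-v}$ by \eqref{eq:dominate} below. We obtain $v_1\approx0.406$, $v_2\approx0.296$, and $v_3\approx0.252$. Hence $\LD<4\Lopt$ in these examples for every price and every channel reliability.

\section{Conclusion}\label{sec:conc}
We have measured what is gained by timing transmissions according to the AoCE. For models of order $\alpha$, the worst-case gain over deterministic age-blind policies grows like $K^\alpha$. For $\alpha\ge1$, randomization in every slot limits it to the sharp constant $\Gamma(\alpha+2)$. When $\lambda>0$, the exact position of $G_\alpha(K)$ in $[1/\theta_K,1/\theta_{K+1}]$ remains open. The proofs rely on the age being the elapsed length of a sojourn, so they do not cover the AoII or receivers that revise their estimate between updates.

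\appendices
\section{Proof of Lemma~\ref{lem:sojourn}}\label{app:sojourn}
We drop the indices $i,j$. Let $e_\delta$ be the conditional probability that the sojourn has a $\delta$-th slot and that the error is still present in it. Let $s_\delta$ be the probability that, in addition, the sensor is silent in that slot. The error continues if the source stays and no packet is delivered, so
\begin{align}
e_1=1,\qquad e_{\delta+1}=q(p_fe_\delta+p_ss_\delta).\label{eq:e}
\end{align}
Since $s_\delta\le q^{\delta-1}$, we can write $s_\delta=q^{\delta-1}z(\delta)$ with $z(\delta)\in[0,1]$. Threshold $\tau$ corresponds to $z(\delta)=\mathbf 1\{\delta<\tau\}$. Solving \eqref{eq:e} gives
\begin{align}
e_\delta=(qp_f)^{\delta-1}+qp_s\sum_{n<\delta}s_n(qp_f)^{\delta-1-n},\notag
\end{align}
and therefore
\begin{align}
\sum_\delta c(\delta)e_\delta=\psi(0)+\frac{qp_s}{1-q}\E[z(N)\psi(N)].\notag
\end{align}
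Taking $z\equiv1$ and using Assumption~\ref{as:finite} shows that $\psi(0)$ and $\E\psi(N)$ are finite. (For $q=0$ this is immediate.) Set
\begin{align}
w=\E z(N),\qquad\gamma=\E[z(N)Z].\label{eq:wgamma}
\end{align}
This proves~i. Summing \eqref{eq:e} and using $\sum_\delta s_\delta=w/(1-q)$ gives the mean duration of the error,
\begin{align}
m=\sum_\delta e_\delta=\frac{1+qp_sw/(1-q)}{1-qp_f}.\label{eq:m}
\end{align}
The expected number of transmissions in erroneous slots is $m-\sum_\delta s_\delta=(1-w)/(1-qp_f)$. At most one of them succeeds, so the delivery probability is $p_s$ times this number. This proves~ii. Finally,
\begin{align}
\gamma+(1-w)v=\E[z(N)Z+(1-z(N))v]\ge\E\min\{Z,v\}.\notag
\end{align}

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}
A sojourn of length $N$ in state $i$ costs at most $\sum_{\delta\le N}(\lambda+\sum_{j\ne i}c_{i,j}(\delta))$. Given $J_n=i$, this bound has a fixed law, which is integrable by Assumption~\ref{as:finite}. Hence $\{\Lambda_n\}$ is uniformly integrable.

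Let $n(T)\le T$ be the number of sojourns begun by slot $T$. The ergodic theorem and bounded convergence give $\E|n(T)-\nu T|=o(T)$. The cost of the first $T$ slots lies between $\sum_{n<n(T)}\Lambda_n$ and $\sum_{n\le n(T)}\Lambda_n$. For any $R>0$, its expected distance from $\sum_{n\le\lfloor\nu T\rfloor}\Lambda_n$ is thus at most
\begin{align}
R\big(\E|n(T)-\nu T|+2\big)+T\sup_n\E[\Lambda_n;\Lambda_n>R].\notag
\end{align}
Divide by $T$, let $T\to\infty$, and then let $R\to\infty$. Since $\lfloor\nu T\rfloor$ takes every positive integer value, the identity follows. The argument applies to each cost component.

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
We move mass to $i$ from the coordinates at which $y_j/\tilde\mu_j$ is largest. For a class $\set C$, write $\set C^-=\set C\setminus\{i\}$. Let $x_{\set C}$ be the largest $x\in[0,1]$ such that
\begin{align}
\sum_{j\in\set C^-}\min\{y_j,x\tilde\mu_j\}\le\sum_{j\in\set C^-}\gamma_j\mu_j.\label{eq:cap}
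\end{align}
If $x_{\set C}<1$, then \eqref{eq:cap} is an equality at $x=x_{\set C}$ by continuity. For $x\in[0,1]$, define $y^x$ by
\begin{align}
y^x_j=\min\{y_j,\;x\tilde\mu_j,\;x_{\set C}\tilde\mu_j\},\quad j\in\set C^-,
\end{align}
with $y^x_i$ chosen so that $y^x(\set X)=y(\set X)$. Every $y^x$ satisfies~ii. Call $j\ne i$ a \emph{sender} if $y_j^x<y_j$. Call $\set U$ \emph{violated} if $y^x(\set U)>v_{r(\set U)}\tilde\mu(\set U)$.

\textit{Step 1: For every $x$, no set $\set U$ with $i\in\set U$ and $v_{r(\set U)}\le x$ is violated.}

Suppose otherwise, and take such a violated set $\set U$ that is maximal under inclusion. Since $v_{r(\cdot)}$ is non-increasing under inclusion, no proper superset of $\set U$ is violated. Put $v=v_{r(\set U)}$ and $v'=v_{r(\set U)+1}$.

If $\set U$ contained every sender, we would have
\begin{align}
y^x(\set U)=y(\set U)\le v\mu(\set U)\le v\tilde\mu(\set U).\notag
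\end{align}
So there is a sender $j\notin\set U$. Let $\set C$ be its class.

If $x_{\set C}\ge v$, then $y_j^x=\min\{x,x_{\set C}\}\tilde\mu_j\ge v\tilde\mu_j$. Hence $\set U\cup\{j\}$ is violated, a contradiction.

If $x_{\set C}<v$, then $y^x_l\le v\tilde\mu_l$ for all $l\in\set C^-$. The set $\set U_0=\set U\setminus\set C^-$ therefore satisfies $y^x(\set U_0)>v\tilde\mu(\set U_0)$. Since $i\in\set U_0$,
\begin{align}
\sum_{l\in\set C^-}(1-w_l)\mu_l\le\tilde\mu_i\le\tilde\mu(\set U_0).\notag
\end{align}
By \eqref{eq:local}, $\gamma_l\ge v'w_l-(v-v')(1-w_l)$. As $x_{\set C}<x\le1$, equality in \eqref{eq:cap} gives
\begin{align}
y^x(\set C^-)=\sum_{l\in\set C^-}\gamma_l\mu_l\ge v'\tilde\mu(\set C^-)-(v-v')\tilde\mu(\set U_0).\notag
\end{align}
The set $\set U\cup\set C$ is the disjoint union of $\set U_0$ and $\set C^-$. Adding the two estimates yields $y^x(\set U\cup\set C)>v'\tilde\mu(\set U\cup\set C)$. Since $r(\set U\cup\set C)=r(\set U)+1$, this larger set is violated, again a contradiction.

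\textit{Step 2: Choice of $x$.}

Let (H) denote the hypothesis of~iii. For $j\ne i$, put
\begin{align}
d^x_j=(y_j-y^x_j)-(\mu_j-\tilde\mu_j).\notag
\end{align}
Under (H), we have $y_j\le v_1\mu_j\le(\gamma_j+1-w_j)\mu_j$. With equality in \eqref{eq:cap}, this gives
\begin{align}
d^x(\set C^-)\le0\quad\text{whenever }x_{\set C}<x.\label{eq:d}
\end{align}
Call $x$ \emph{feasible} if $y_i^x\le x\tilde\mu_i$ and, when (H) holds, also $\sum_{j\ne i}d_j^x\le0$.

The value $x=1$ is feasible. The first condition follows from Step~1 with $\set U=\{i\}$. For the second, \eqref{eq:d} covers the classes with $x_{\set C}<1$. In the other classes, $y_j\le\mu_j$ gives $y_j-y_j^1=(y_j-\tilde\mu_j)^+\le\mu_j-\tilde\mu_j$. The value $x=0$ is not feasible, because $y_i^0=y(\set X)>0$.

By continuity, there is a least feasible $x>0$, and at least one of the imposed conditions is an equality there. Fix this $x$ and set $\tilde y=y^x$. Property~iii holds by feasibility.

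\textit{Step 3: No set is violated.}

Suppose $\set U$ is violated, and put $v=v_{r(\set U)}$. Since $\tilde y\le x\tilde\mu$ in every coordinate, $v<x$. Step~1 gives $i\notin\set U$. If $\tilde y_i=x\tilde\mu_i$, then $\set U\cup\{i\}$ is violated, contrary to Step~1. Hence (H) holds and $\sum_{j\ne i}d_j^x=0$.

Form $\set V$ from $\set U$ by treating each class $\set C\not\subseteq\set U$ as follows. If $x_{\set C}\ge v$, add its senders. If $x_{\set C}<v$, remove all its elements. Added elements have $\tilde y_j\ge v\tilde\mu_j$, and removed ones have $\tilde y_j\le v\tilde\mu_j$. Thus
\begin{align}
\tilde y(\set V)>v\tilde\mu(\set V),\qquad r(\set V)\ge r(\set U),\qquad i\notin\set V.\notag
\end{align}
The complement of $\set V\cup\{i\}$ splits into whole sets $\set C^-$ covered by \eqref{eq:d} and non-senders, for which $d_j^x\le0$. Therefore $d^x(\set V)\ge0$, and
\begin{align}
y(\set V)\ge\tilde y(\set V)+\mu(\set V)-\tilde\mu(\set V)>v\mu(\set V)\ge v_{r(\set V)}\mu(\set V).\notag
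\end{align}
This contradicts the balance of $(y,\mu)$ and proves~i.

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Take $b=0$ if $\lambda=0$ or $K=M$, and $b=1$ otherwise. Then Lemma~\ref{lem:round}.iii applies whenever $\lambda>0$. Put $\epsilon=v_{K+b}$.

Fix any policy $\pi$, and let $\mu^n_j=\Pr^\pi[\hat J_n=j\mid J_{1:n}]$. Given $J_{1:n}$ with $J_n=i$, let $(w_j,\gamma_j)$ be the pair from Lemma~\ref{lem:sojourn}, conditioned further on $\hat J_n=j$. If $\mu_j^n=0$, take $w_j=\gamma_j=1$. These pairs satisfy \eqref{eq:local}.

Given $J_n$, the destination $J_{n+1}$ of the next jump is independent of all that happens up to the end of sojourn $n$, including the value of $\hat J_{n+1}$. Thus, in the notation of Lemma~\ref{lem:round},
\begin{align}
\mu^{n+1}=(1-u_i)\mu^n+u_i\tilde\mu^n.\notag
\end{align}
Define vectors $y^n$, which depend only on $J_{1:n}$, by
\begin{align}
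y^1=\epsilon\mu^1,\qquad y^{n+1}=(1-u_i)y^n+u_i\tilde y^n,\notag
\end{align}
where $\tilde y^n$ is given by Lemma~\ref{lem:round}. The pair $(y^1,\mu^1)$ is balanced because $r(\set U)\le K+b$. Balance is preserved by convex combinations, so every $(y^n,\mu^n)$ is balanced.

Consider the following policy of the sojourn MDP with $\set T=\{1,\infty\}$. If sojourn $n$ starts with estimate $j\ne i$, it picks threshold $\infty$ with probability $\tilde y^n_j/y^n_j$ and threshold $1$ otherwise. The choice is immaterial when $y^n_j=0$. By induction, the law of its estimate $\hat J_n$ given $J_{1:n}$ is $y^n/\epsilon$.

Write $\lambda_i=\lambda u_i/p_s$. Given $J_{1:n}$, the expected cost of this policy in sojourn $n$ is
\begin{align}
\frac1\epsilon\sum_{j\ne i}\big[\psi_{i,j}(0)y_j^n+B_{i,j}\tilde y_j^n+\lambda_i(y_j^n-\tilde y_j^n)\big].\notag
\end{align}
The corresponding cost of $\pi$ is at least
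\begin{align}
\sum_{j\ne i}\big[\psi_{i,j}(0)\mu_j^n+B_{i,j}\gamma_j\mu_j^n+\lambda_i(\mu_j^n-\tilde\mu_j^n)\big].\notag
\end{align}
Compare the three parts of these sums. For the first, balance gives $y^n\le\mu^n$. For the second, $B_{i,j}$ is constant over $j\in\set C\setminus\{i\}$ by Definition~\ref{def:class}, so Lemma~\ref{lem:round}.ii applies. The third vanishes if $\lambda=0$ and is otherwise covered by Lemma~\ref{lem:round}.iii.

The new policy therefore costs at most $1/\epsilon$ times as much as $\pi$, in expectation, in every sojourn. Lemma~\ref{lem:time} and Corollary~\ref{cor:derand} give $\LD\le\set L(\pi)/\epsilon$. Take the infimum over $\pi$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textit{Step 1: Upper bounds.} We show that if $g_{i,j}(\delta)/\delta^\alpha$ is non-increasing, then
\begin{align}
\E\min\{Z_{i,j},v\}\ge\E\min\{W,v\},\qquad v\ge0.\label{eq:dominate}
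\end{align}
Induction then gives $v_n\ge\theta_n$, and all the upper bounds follow from Theorem~\ref{thm:general}.

Drop the indices. If $q=0$, then $Z=1$ and \eqref{eq:dominate} is Jensen's inequality. Otherwise, put $h=-\ln q$ and realize $N=\lceil\xi/h\rceil$. By memorylessness, $U=N-\xi/h\in[0,1)$ is independent of $N$. Let $\chi(n)=\E[W\mid N=n]$. Then $\chi(n)/n^\alpha$ is proportional to $\E(1-U/n)^\alpha$, which is non-decreasing in $n$.

Write $Z=\zeta(N)$, with $\zeta$ proportional to $\psi$. Each function
\begin{align}
n\mapsto\frac{c(n+\delta)}{n^\alpha}=\frac{c(n+\delta)}{(n+\delta)^\alpha}\Big(1+\frac\delta n\Big)^\alpha\notag
\end{align}
is non-increasing, and hence so is $\zeta(n)/n^\alpha$. Thus $\zeta-\chi$ changes sign at most once, from positive to negative. Since $\E\zeta(N)=\E\chi(N)=1$,
\begin{align}
\E[Z;N\le k]\ge\E[W;N\le k],\qquad 0\le k\le\infty.\notag
\end{align}
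As $\zeta$ is non-decreasing, $\{Z\le v\}=\{N\le k\}$ for some such $k$. For this $k$,
\begin{align}
\E\min\{Z,v\}&\ge\E[W;N\le k]+v\Pr[N>k]\notag\\
&\ge\E\min\{W,v\}.\notag
\end{align}

\textit{Step 2: A cyclic source.} Let $\set X=\{0,1,\ldots,K\}$, with classes $\{0,K\},\{1\},\ldots,\{K-1\}$. The source stays with probability $1-\eta$ and otherwise moves from $i$ to $i+1$ modulo $K+1$. The system starts synced at $0$. All age functions are $\delta^\alpha$. With $a=\eta^{\alpha+1}/\Gamma(\alpha+1)$, the weights for $i\ne j$ are
\begin{align}
D_{i,j}=\begin{cases}
a,&i\ge1,\ j\text{ in the class of }i-1,\\
\big(\sum_\delta\delta^\alpha p_f^{\delta-1}\big)^{-1},&(i,j)=(0,K),\\
\eta^\alpha,&i=0,\ 0<j<K,\\
\eta^{\alpha+2},&\text{otherwise.}
\end{cases}\notag
\end{align}
They satisfy Definition~\ref{def:class}. We use the price $\eta\lambda$. Multiplying the price and all weights by $1/\eta$ restores the price $\lambda$ and changes no cost ratio.

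A \emph{cycle} consists of consecutive sojourns in $1,\ldots,K,0$. By Lemma~\ref{lem:time}, it suffices to compare average costs per cycle. Let $\eta\to0$ with all other parameters fixed. Under any policy that is silent when synced, transmissions and errors of weight $\eta^{\alpha+2}$ cost $O(\eta)$ per cycle. Also, $u_i\to1$ and $\psi_{0,K}(0)\to1$, while $\psi_{0,j}(0)\to0$ for $0<j<K$.

\textit{Step 3: A switching policy of cost $\theta_K+o(1)$.} Use threshold $1$ in all errors $(0,j)$. In error $(i,i-1)$, $1\le i\le K$, use threshold $\lceil t_i/\eta\rceil$, where $t_i^\alpha=\Gamma(\alpha+1)\theta_{K-i}$. Use threshold $\infty$ elsewhere. Every cycle has expected cost $O(1)$ from any initial estimate, and begins with estimate $0$ with probability at least $u_0=1-o(1)$. We may therefore consider a cycle that begins with estimate $0$.

By convergence of Riemann sums, the expected cost of error $(i,i-1)$ tends to $\E[W;\xi\le t_i]$. Its delivery probability tends to $\Pr[\xi>t_i]$. If nothing is delivered, the estimate stays $i-1$ until the source reaches $0$, and the rest of the cycle costs $o(1)$. A delivery leads to error $(i+1,i)$ if $i<K$, and to error $(0,K)$ if $i=K$. The last error costs $\theta_0+o(1)$.

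Since $\{\xi\le t_i\}=\{W\le\theta_{K-i}\}$, backward induction shows that the expected cost from error $(i,i-1)$ to the end of the cycle tends to
\begin{align}
\E[W;\xi\le t_i]+\theta_{K-i}\Pr[\xi>t_i]=\theta_{K-i+1}.\notag
\end{align}
For $i=1$ this is $\theta_K$.

\textit{Step 4: Age-blind policies.} We allow randomization here, for use in Theorem~\ref{thm:rand}. Under an age-blind policy, the duration $V$ of a given error is geometric with some mean $m\le1/\eta$. Put $\sigma=\eta m$. If $u$ is the delivery probability, summing \eqref{eq:e} gives $m-1=(1-\eta)(m-u)$. Hence $u\ge1-\sigma$. With weight $a$, the expected estimation cost is
\begin{align}
a\,m\,\E V^\alpha=\sigma^{\alpha+1}\frac{\E(V/m)^\alpha}{\Gamma(\alpha+1)}=\sigma^{\alpha+1}+o(1).\label{eq:geo}
\end{align}
The remainder is uniform over policies, because $\E(V/m)^\alpha$ is bounded for $m\ge1$ and tends to $\Gamma(\alpha+1)$ as $m\to\infty$.

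Fix $\varepsilon>0$. For small $\eta$, each error $(0,j)$ has weight at least $\Gamma(\alpha+1)a/\eta$. By \eqref{eq:geo}, for small $\eta$ it either has $\sigma<\varepsilon$ or has expected cost at least $1/\varepsilon$. In both cases, its probability of ending without a delivery is at most $\varepsilon$ times one plus its expected cost. Consequently, if a policy costs at most $2$ per cycle, a long-run fraction at least $1-3\varepsilon$ of the cycles begin with estimate $0$, in expectation.

Let $\sigma_i$ be the value of $\sigma$ for error $(i,i-1)$. Such a cycle has expected cost at least
\begin{align}
\sum_{i=1}^K\sigma_i^{\alpha+1}\prod_{l<i}(1-\sigma_l)+\prod_{l=1}^K(1-\sigma_l)-o(1).\label{eq:chain}
\end{align}
By \eqref{eq:beta}, this is at least $\beta_K-o(1)$. For a deterministic policy, each $\sigma_i$ equals $1$ or is at most $\eta/p_s$, so \eqref{eq:chain} is $1-o(1)$. Since $\varepsilon$ is arbitrary,
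\begin{align}
\liminf_{\eta\to0}\frac{\LD}{\Lopt}\ge\frac1{\theta_K},\qquad
\liminf_{\eta\to0}\frac{\LR}{\Lopt}\ge\frac{\beta_K}{\theta_K}.\label{eq:lower}
\end{align}
The source has $K$ classes and $M=K+1$ states, so this proves both lower bounds of the theorem.

\section{Proof of Corollary~\ref{cor:asym}}\label{app:asym}
The map $\theta\mapsto\E\min\{W,\theta\}$ is continuous and lies strictly below $\theta$ for $\theta>0$. Hence $\theta_n\downarrow0$, and
\begin{align}
\theta_n-\theta_{n+1}&=\int_0^{\theta_n}\Pr[W\le s]\,ds\notag\\
&\sim\frac{\alpha}{\alpha+1}\Gamma(\alpha+1)^{1/\alpha}\theta_n^{1+1/\alpha}.\notag
\end{align}
It follows that $\theta_{n+1}^{-1/\alpha}-\theta_n^{-1/\alpha}\to\Gamma(\alpha+1)^{1/\alpha}/(\alpha+1)$. Summation gives
\begin{align}
1/\theta_n\sim\Gamma(\alpha+1)\big(n/(\alpha+1)\big)^\alpha.\label{eq:thetaasym}
\end{align}
For $\alpha=1$,
\begin{align}
\frac1{\theta_{n+1}}-\frac1{\theta_n}=\frac12+\frac12\coth\frac{\theta_n}2-\frac1{\theta_n}=\frac12+\frac{\theta_n}{12}+O(\theta_n^3).\notag
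\end{align}
Summing with $\theta_n\sim2/n$ gives $1/\theta_n=n/2+O(\ln n)$, so $\theta_n=2/n+O(n^{-2}\ln n)$. Summing again gives $1/\theta_n=n/2+\frac16\ln n+O(1)$. Finally, $\coth x\le1/x+x/3$ bounds each increment with $n\ge1$ by $1/2+\theta_1/12<0.56$.

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}
\textit{Step 1: Matching a switching policy.} Fix an error. As $\phi$ increases from $0$ to $1$, the parameter $w$ of the age-blind rule moves continuously from $1$ to $0$. Choose $\phi$ so that $w$ agrees with that of the given threshold, and do this for every error. By Lemma~\ref{lem:sojourn}.ii, the two policies induce the same chain $(J_n,\hat J_n)$ and the same expected number of transmissions in each sojourn. By \eqref{eq:m}, each error also has the same mean duration $m$ under both.

The age-blind rule has $e_\delta=(1-1/m)^{\delta-1}$. The threshold rule has estimation cost at least $\int_0^mc(\lceil t\rceil)\,dt$, because its $e_\delta\in[0,1]$ sum to $m$ and $c$ is non-decreasing. It is thus enough to show that
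\begin{align}
\Gamma(\alpha+2)\int_0^mc(\lceil t\rceil)\,dt-\sum_\delta c(\delta)\Big(1-\frac1m\Big)^{\delta-1}\ge0.\label{eq:abel}
\end{align}
Put $k=\lceil m\rceil$. The coefficient of $c(\delta)$ in \eqref{eq:abel} is non-negative for $\delta<k$ and non-positive for $\delta>k$. Since $c(\delta)/\delta^\alpha$ is non-increasing, replacing $c(\delta)$ by $c(k)(\delta/k)^\alpha$ cannot increase the left side. We may therefore take $c(\delta)=\delta^\alpha$.

The sum in \eqref{eq:abel} is then $m\E V^\alpha$, with $V$ geometric of mean $m$. A sum of $V$ independent unit exponentials is exponential with mean $m$ and has conditional mean $V$. As $\alpha\ge1$, Jensen's inequality gives
\begin{align}
m\E V^\alpha\le\Gamma(\alpha+1)m^{\alpha+1}=\Gamma(\alpha+2)\int_0^mt^\alpha\,dt.\notag
\end{align}
This proves \eqref{eq:abel} and, by Lemma~\ref{lem:time}, the first claim of~i.

\textit{Step 2: Comparison with $\Lopt$.} It remains to know that switching policies approach $\Lopt$. This is a result of~\cite{LP}, and we include a short derivation for the present setting. Let $\set T=\{1,\ldots,k,\infty\}$. Any value of $w$ is attained by randomizing between two consecutive elements of $\set T$. Since $Z$ is non-decreasing in $N$, this mixture minimizes $\gamma$ in \eqref{eq:wgamma} for the given $w$ when $w\le\Pr[N<k]$. Otherwise, it exceeds the minimum by at most $\E[Z;N\ge k]$.

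Given any policy $\pi$, make this replacement for every value of $(J_{1:n},\hat J_n)$. The laws $\mu^n$ are unchanged. The expected cost per sojourn rises by at most $\max_{i\ne j}B_{i,j}\E[Z_{i,j};N_i\ge k]$, which tends to zero as $k\to\infty$. Corollary~\ref{cor:derand} now shows that $\Lopt$ is the infimum over switching policies. This completes~i.

\textit{Step 3: Sharpness.} The lower bound in~ii is \eqref{eq:lower}. The minimum in \eqref{eq:beta} is attained at $\sigma=(\beta_n/(\alpha+1))^{1/\alpha}$, so
\begin{align}
\beta_n-\beta_{n+1}=\frac{\alpha}{\alpha+1}(\alpha+1)^{-1/\alpha}\beta_n^{1+1/\alpha}.\notag
\end{align}
As in Appendix~\ref{app:asym}, this gives $\beta_n\sim(\alpha+1)((\alpha+1)/n)^\alpha$. With \eqref{eq:thetaasym}, we obtain $\beta_K/\theta_K\to\Gamma(\alpha+2)$.

\end{document}
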